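# Bounding the Nash Gap in Multiplayer Games via Random Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret minimization in a general-sum game yields a coarse-correlated equilibrium. Sychrovský et al. (2025) bound the Nash gap of the average strategy by the average regret plus $2M\sqrt{2\epsilon}$, where $M$ bounds the utilities and $\epsilon$ is the total correlation of all $n$ players across terminal states. This correlation can grow linearly in $n$, and Li and Huang (2026) showed that the bound can fail in sequential games with three players. We show that it suffices to measure the correlation among five random teams, with and without a unilateral deviation. In every game with independent private information, a rule that never reads the utilities turns team correlation $\epsilon$ into a Nash gap of at most the average regret plus $O(M\sqrt\epsilon)$. The constant does not depend on the number of players, stages, types or actions. The average strategy has no such guarantee, and the independence assumption cannot be dropped. For the average strategy, we determine the optimal worst-case bound in games of perfect recall, and characterize the game trees on which terminal correlation alone suffices.

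## 1 Introduction

Computing a Nash equilibrium is PPAD-complete (Daskalakis et al., 2009). Regret minimization scales to very large games, but in general it only finds a coarse-correlated equilibrium (Hart and Mas-Colell, 2000; Zinkevich et al., 2007). Such an equilibrium is a Nash equilibrium when the players act independently. It is therefore natural to ask how much independence is needed, and how to measure it.

Sychrovský et al. (2025) measure it by the divergence $\mathbb I$ between the average distribution over terminal states and the distribution induced by the average strategy $\bar\sigma$. They train a regret minimizer to make $\mathbb I$ small. Their Theorem 1 states that regret $O(\sqrt T)$ and $\mathbb I\le\epsilon$ imply

$$\mathrm{NashGap}(\bar\sigma)\le O(1/\sqrt T)+2M\sqrt{2\epsilon}.\tag{1}$$

This statement has two limitations. First, $\mathbb I$ charges one event shared by $n$ players $n-1$ times, so even a rare event can make (1) vacuous. Second, $\mathbb I$ need not detect the correlation that a deviating player faces. For this reason (1) is false in some three-player games (Li and Huang, 2026). In this work, we address both limitations.

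### 1.1 Related Work

The closest work is by Li and Huang (2026). For two players, they halve the second term of (1) and express the gap exactly as regret plus a value correction. For three players, they give a counterexample with correlation in a branch that is never played. They obtain valid certificates for any number of players by measuring the opponents' joint reach directly, either in $\ell_1$ or weighted by the utilities. All of these certificates concern average strategies. The effect of correlation off the path of play was identified earlier by Fudenberg and Levine (1993).

Other guarantees for self-play rely on the utilities being close to zero-sum or pairwise zero-sum (Cai and Daskalakis, 2011; Gibson, 2013; MacQueen and Wright, 2023). Foster et al. (2023) extract Nash equilibria from short sequences of iterates in games built for hardness reductions. We assume nothing about the utilities beyond boundedness.

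Our main proof borrows several ideas. Random splits detect product structure with dimension-free constants in the product test of Harrow and Montanaro (2013). We claim no novelty for this phenomenon in the case of a single distribution. Decoding by a vote among local views comes from direct product testing (Dinur and Steurer, 2014), and the robustness of geometric medians is standard (Minsker, 2015). Removing correlation by conditioning is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012; see also Austin, 2018).

### 1.2 Main Contribution

Our main result, Theorem 1, replaces the correlation among $n$ players by the correlation among five random teams. The team loss never exceeds $4\log T$. In normal-form games it is at most $\mathbb I$, and it can be smaller by a factor of order $n$. There are games in which our bound tends to zero while the average strategy has a gap close to the whole range of utilities. No certificate for the average strategy, however tight, can give such a result.

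The difficulty lies in sequential play. A single strategy profile has to imitate the iterates under every deviation, without knowing who deviates. Each player may use only their own information, and the error must not accumulate over the stages.

We then return to the average strategy. Theorem 2 gives a bound that holds in all games and is optimal for every value of its parameters. It sharpens (1) in normal-form games and in two-player games. Theorem 3 shows that on each game tree, either (1) holds up to a constant depending on the tree, or it fails at $\epsilon=0$ even for fully mixed iterates. The two cases can be distinguished in polynomial time.

## 2 Preliminaries

We first describe the games, then the distributions generated by a regret minimizer, and finally their relation to the Nash gap.

### 2.1 Games

We consider finite games of perfect recall with players $\mathcal N=\{1,\dots,n\}$, terminal states $\mathcal Z$ and utilities $u_i:\mathcal Z\to[-M,M]$. Let $\Delta\le2M$ be the largest range of a player's utility. A **strategy profile** $\sigma$ reaches $z$ with probability $d_c(z)\prod_jx_j^\sigma(z)$. Here $d_c(z)>0$ is the contribution of chance, and $x_j^\sigma(z)$ is the product of player $j$'s action probabilities on the path. The **Nash gap** is

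$$\mathrm{NashGap}(\sigma)=\max_{i,\rho}\,[u_i(\rho,\sigma_{-i})-u_i(\sigma)],$$

where $\rho$ ranges over the pure strategies of $i$.

**Definition 1.** A game has **independent private information** if it consists of finitely many stages of the following form.

- Each player $j$ is in an infostate $s_j$, which includes the public history $h$, and chooses an action $a_j$.
- Independently for each $j$, chance draws a pair consisting of a private signal and a public signal. Its law depends only on $(s_j,a_j)$. Chance independently draws one more public signal, whose law depends only on $h$.
- All public signals are appended to $h$. Player $j$ also remembers $a_j$ and their private signal.

The utilities are arbitrary functions of the whole play.

Allowing stages with only one legal action, this class includes normal-form games, perfect-information games and finite-horizon stochastic games with observed actions. It also includes open multi-round auctions with independent values, and Liar's Dice. A node is a tuple $s=(s_j)_j$ of infostates with a common public history $h$. Every such tuple is a node, and its chance reach factorizes as

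$$c_0(h)\prod_jc_j(s_j).\tag{2}$$

### 2.2 Regret Minimization

Let $\psi=(\sigma^t)_{t=1}^T$ be a sequence of profiles. The **average reach** of a team $B\subseteq\mathcal N$ is

$$\bar x_B=\frac1T\sum_{t=1}^T\prod_{j\in B}x_j^{\sigma^t}.$$

We evaluate it at terminals, at infostates, and at infostate-action pairs. The **average strategy** $\bar\sigma_j$ has reach $\bar x_j$.

A **scenario** $e$ is either the symbol $\circ$, meaning that nobody deviates, or a pair $(i,\rho)$, meaning that $i$ plays the pure strategy $\rho$. In the first case let $K=\mathcal N$ and $w_e=d_c$. In the second let $K=\mathcal N\setminus\{i\}$ and $w_e=d_cx_i^\rho$. The terminal distributions of $\psi$ and of a profile $\nu$ in scenario $e$ are

$$d_e=w_e\,\bar x_K,\qquad d_e(\nu)=w_e\prod_{j\in K}x_j^\nu.$$

The sequence has **average regret at most** $\gamma\ge0$ if $\langle u_i,d_{(i,\rho)}-d_\circ\rangle\le\gamma$ for all $i$ and $\rho$. Regret $O(\sqrt T)$ corresponds to $\gamma=O(1/\sqrt T)$.

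### 2.3 Connection Between Correlation and the Nash Gap

We write TV for total variation, KL for relative entropy in nats, and $D(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger metric. For distributions, $\mathrm{TV}\le D\le\sqrt{\mathrm{KL}}$. For product distributions,

$$1-\tfrac12D^2\Big(\bigotimes_jP_j,\bigotimes_jQ_j\Big)=\prod_j\Big(1-\tfrac12D^2(P_j,Q_j)\Big),\tag{3}$$

so $D^2$ is subadditive over products.

Replacing $d_e$ by $d_e(\nu)$ changes an expected utility by at most $\Delta$ times their total variation distance. Hence every profile $\nu$ satisfies

$$\mathrm{NashGap}(\nu)\le\gamma+2\Delta\max_e\mathrm{TV}(d_e,d_e(\nu)).\tag{4}$$

The loss in (1) is $\mathbb I(\psi)=\mathrm{KL}(d_\circ\,\|\,d_\circ(\bar\sigma))$.

## 3 Random-Team Framework

In this section we construct a profile from $\psi$ and define the loss that controls its Nash gap. We then treat the average strategy. The proofs are in the appendices.

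### 3.1 Median of Pinned Strategies

A **random partition** $\mathcal P=(B_1,\dots,B_5)$ of a set of players assigns each player independently and uniformly to one of five teams. Teams may be empty, and their indices are taken modulo 5.

Fix a game with independent private information and a public history $h$. Write $X_j=(s_j,a_j)$ for an infostate-action pair of player $j$ at $h$, and $c_G=\prod_{j\in G}c_j$. For $G\subseteq\mathcal N$, define the geometric mean

$$y_G=\prod_{B\subseteq G}\big(\bar x_B\,\bar x_{G\setminus B}\big)^{2^{-|G|}}$$

and the two distributions

$$\Lambda_G^h(X_G)\propto c_G(s_G)\,\bar x_G(X_G),\qquad\Pi_G^h(X_G)\propto c_G(s_G)\,y_G(X_G).$$

Throughout, a distribution or conditional distribution with zero normalizer is taken to be uniform.

> **Algorithm 1: Median of Pinned Strategies**
>
> At each public history $h$, consider the following random experiment.
>
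> 1. Draw a random partition $(B_1,\dots,B_5)$ of $\mathcal N$.
> 2. Independently for each $m$, draw an **anchor** $X^*_{B_m}\sim\Lambda^h_{B_m}$.
> 3. For each $j\in B_m$ and each infostate $s_j$ at $h$, let the **candidate** $Y_j(s_j)$ be the conditional law of $a_j$ under $\Pi^h_{B_m\cup B_{m+1}}$, given $s_j$ and $X_{B_{m+1}}=X^*_{B_{m+1}}$.
>
> Output as $\nu_j(s_j)$ a point $v$ in the support of $Y_j(s_j)$ that minimizes $\mathbb E\,D(v,Y_j(s_j))$.

The expectation is a finite sum, so the algorithm is deterministic and $\nu$ is an ordinary strategy profile. The utilities are never used. Direct enumeration takes $2^{O(n)}\mathrm{poly}(T,\text{tree size})$ arithmetic operations and square roots, which is polynomial whenever $|\mathcal Z|\ge2^n$.

A candidate depends on only two of the five teams. It therefore ignores any given other player with probability $3/5$, and this majority protects the median from an unknown deviator. For two players, the algorithm returns the average strategy.

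### 3.2 Team Loss Function

For a scenario $e$ and a partition $\mathcal P$ of its set $K$, let $d_e^{\mathcal P}=w_e\prod_m\bar x_{B_m}$. This is the terminal distribution when each team draws its own iterate and all its members follow that iterate.

**Definition 2.** The **team loss** of $\psi$ is

$$\mathbb J(\psi)=\max_e\ \mathbb E_{\mathcal P}\,\mathrm{KL}(d_e\,\|\,d_e^{\mathcal P}).$$

Since $\bar x_K\le T^4\prod_m\bar x_{B_m}$, we always have $\mathbb J\le4\log T$. For two players, $\mathbb J=\frac45\mathbb I$. In a normal-form game the divergence equals $\sum_m\mathrm H(a_{B_m})-\mathrm H(a_K)$, where $\mathrm H$ is entropy. Subadditivity of entropy and data processing then give $\mathbb J\le\mathbb I$.

**Theorem 1.** *Let $\psi$ be a sequence of profiles in a game with independent private information, with $\mathbb J(\psi)\le\epsilon$. The output $\nu$ of Algorithm 1 satisfies $\mathrm{TV}(d_e,d_e(\nu))\le C\sqrt\epsilon$ in every scenario $e$, where $C$ is an absolute constant. Consequently, if $\psi$ has average regret at most $\gamma$, then*

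$$\mathrm{NashGap}(\nu)\le\gamma+2C\Delta\sqrt\epsilon.$$

The proof gives $C=2\cdot10^5$, which we have not tried to optimize.

### 3.3 Loss Functions for the Average Strategy

We now allow any game of perfect recall. Define the **deviation loss**

$$\mathbb I'(\psi)=\max_{e\ne\circ}\mathrm{KL}(d_e\,\|\,d_e(\bar\sigma)).$$

It is an entropic counterpart of the coalition terms of Li and Huang (2026). As with their comparator term, the objective is linear in $x_i^\rho$, so one backward pass per player computes it. We have $\mathbb I'=0$ for two players, and $\mathbb I'\le\mathbb I$ in normal-form games by data processing.

Let $\mathrm{kl}(p\|q)$ be the relative entropy between Bernoulli distributions, and let

$$\Phi(g,\epsilon,\epsilon')=\sup\{r-q:\ p,p',q,r\in[0,1],\ p'\le p+g,\ \mathrm{kl}(p\|q)\le\epsilon,\ \mathrm{kl}(p'\|r)\le\epsilon'\}.$$

**Theorem 2.** *Let $\Delta>0$. If $\psi$ has average regret at most $\gamma$, $\mathbb I(\psi)\le\epsilon$ and $\mathbb I'(\psi)\le\epsilon'$, then*

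$$\mathrm{NashGap}(\bar\sigma)\le\Delta\,\Phi(\gamma/\Delta,\epsilon,\epsilon')\le\gamma+\Delta\min\Big\{\sqrt{1-e^{-\epsilon-\epsilon'}},\ \sqrt{\epsilon/2}+\sqrt{\epsilon'/2}\Big\}.$$

*For all $\gamma,\epsilon,\epsilon'\ge0$, three-player games come arbitrarily close to equality in the first bound.*

In normal-form games, this replaces $2M\sqrt{2\epsilon}$ in (1) by the smaller term $\Delta\sqrt{1-e^{-2\epsilon}}$. The optimality is over the worst case. On a particular game, a certificate that reads the utilities can be tighter.

Finally, we determine when $\mathbb I'$ can be omitted. A **game tree** is a game without its utilities. View the reach probabilities as functions of the strategy profile, and let $\mathcal V$ be the linear span of all the functions $\prod_jx_j(z)$ and $x_j(z)$. Call the tree **identifiable** if $\prod_{j\ne i}x_j(z)\in\mathcal V$ for every $i$ and $z$.

**Theorem 3.** *Identifiability can be decided in time polynomial in the size of the tree. Moreover:*

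*(a) If the tree is identifiable, there is a constant $\kappa$ such that $\mathrm{NashGap}(\bar\sigma)\le\gamma+\kappa\Delta\sqrt{\mathbb I(\psi)}$ for all utilities and all $\psi$ with average regret at most $\gamma$.*

*(b) Otherwise, there are utilities and a sequence of fully mixed profiles with average regret at most $0$, $\mathbb I(\psi)=0$ and $\mathrm{NashGap}(\bar\sigma)>0$.*

Repeating the sequence in (b) keeps the cumulative regret bounded, so the failure persists as $T\to\infty$.

## 4 Examples

The following examples show that the rate, the new output and the independence assumption in Theorem 1 are all needed. They also illustrate Theorems 2 and 3. Unspecified utilities are zero, and $H_2$ denotes binary entropy.

We use one observation twice. Suppose an *observer* has a single decision, at the start of the game, and always plays Out in $\psi$. Suppose also that a profile $\nu$ has $\mathrm{TV}(d_e,d_e(\nu))\ge\tau$ for some other action $e$ of the observer. Then there are utilities in $[0,1]$ with zero regret and $\mathrm{NashGap}(\nu)\ge\tau/2$.

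Indeed, if $\nu$ plays Out with probability at most $1/2$, pay the observer 1 for Out only. Otherwise, choose an event $A$ following $e$ with $d_e(\nu)(A)\ge d_e(A)+\tau$. Pay 1 on $A$, pay $d_e(A)$ for Out, and pay 0 elsewhere. Against $\nu$, playing Out then loses at least $\tau$.

### 4.1 Normal-Form Games

**The average strategy can fail when the team loss is small.** Let $m=L^2$ players choose bits. One more player earns 1 for correctly guessing whether all the bits agree. In one of $L$ iterates all bits are 1, and in the others all are 0. The guess is always "agree", so the regret is zero. As $L\to\infty$,

$$\mathbb I=(m-1)H_2(1/L)\to\infty,\qquad\mathbb J\le4H_2(1/L)\to0.$$

Under $\bar\sigma$, the bits agree with probability $(1-1/L)^m+L^{-m}\to0$. Thus $\mathrm{NashGap}(\bar\sigma)\to1$, whereas $\mathrm{NashGap}(\nu)\to0$ by Theorem 1.

**The square root is necessary.** Let two players choose signs with frequencies $(1+ta_1a_2)/4$, for a rational $t\in(0,1)$, and add an observer. Then $\mathbb J\le\mathbb I\le t^2$. A product law within total variation $\tau$ of these frequencies satisfies $t-2\tau\le\mathbb Ea_1\,\mathbb Ea_2\le2\tau$. By the observation, any rule that ignores the utilities has gap at least $t/8\ge\sqrt{\mathbb J}/8$ for some utilities.

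**The normal-form bound of Theorem 2 is attained.** Let players 2 and 3 choose elements of $\mathbb Z_m$, and let $E\subset\mathbb Z_m$ have density $q\in(0,1/2)$. In $\psi$, the pair is uniform on $\{a_2+a_3\in E\}$ half of the time, and uniform on the complement otherwise. Player 1 earns 1 for correctly guessing whether $a_2+a_3\in E$, and always guesses yes. The regret is zero, $\mathbb I=\mathrm{kl}(\frac12\|q)$, and the gap is $1-2q=\sqrt{1-e^{-2\mathbb I}}$.

### 4.2 Extensive-Form Games

**Independence of private information cannot be dropped.** Arrange $m^2$ players in a square grid, with $m=L^3$. An observer secretly chooses Out, a row or a column. The players on the chosen line each choose a bit, knowing only that they were called. Let $\psi$ list the pure profiles in which each row, independently, is all ones with frequency $1/L$ and all zeros otherwise. The bits in a column are independent, so $\mathbb J\le4H_2(1/L)\to0$.

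Take any profile $\nu$, and let $\beta$ be its mean probability of playing 1 over the grid.

- If $\beta\ge1/(2L)$, some row is all zeros with probability at most $e^{-m/(2L)}$ under $\nu$. Under $\psi$ this probability is $1-1/L$.
- Otherwise, some column has mean below $1/(2L)$. By Hoeffding's inequality, comparing its fraction of ones with $3/(4L)$ distinguishes $\nu$ from $\psi$ with both errors at most $e^{-m/(8L^2)}$.

In either case, some zero-regret utilities give $\mathrm{NashGap}(\nu)\ge1/2-o(1)$.

**Exploration does not repair (1).** Player 1 chooses In or Out. After In, players 2 and 3 simultaneously choose signs, and player 1 receives $3/16-a_2a_3$. Take the four iterates

$$(\Pr[\mathrm{In}],\mathbb Ea_2,\mathbb Ea_3)=(\tfrac45,\pm\tfrac14,\mp\tfrac14),\quad(\tfrac15,\pm\tfrac12,\pm\tfrac12).$$

Conditionally on In the pair of signs is uniform, and $\mathbb I=0$. Player 1 earns $3/32$. The unweighted average of $a_2a_3$ is $3/32$, so always playing In also earns $3/32$, and the regret is zero. Against $\bar\sigma$, however, In earns $3/16$. The gap is $3/32$.

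**Three-player Leduc poker is not identifiable.** Suppose the path to $z$ contains nontrivial decisions of two players other than $i$, at infostates that some pure strategy of $i$ makes unreachable. Fix that strategy, let the others play towards $z$, and vary the two decisions. The alternating sum over the four resulting profiles vanishes on $\mathcal V$, but not on $\prod_{j\ne i}x_j(z)$. In Leduc poker, this applies to the two responses to an opening bet. This is a statement about the tree, not about the usual poker utilities.

## 5 Conclusion

In games with independent private information, low regret and low correlation among five random teams give an approximate Nash equilibrium, with no dependence on the size of the game. Reaching this guarantee requires an output other than the average strategy. For the average strategy, we found the optimal worst-case bound and the exact class of trees on which terminal correlation controls the Nash gap.

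**Future Work.** The constant in Theorem 1 is too large for numerical certification, and Algorithm 1 takes time exponential in $n$ on succinctly described games. Improving either would be useful. We have also not tested $\mathbb J$ or $\mathbb I+\mathbb I'$ as training objectives.

## References

- T. Austin (2018). Multi-variate correlation and mixtures of product measures. arXiv:1809.10272.
- Y. Cai and C. Daskalakis (2011). On minmax theorems for multiplayer games. *SODA*.
- C. Daskalakis, P. Goldberg and C. Papadimitriou (2009). The complexity of computing a Nash equilibrium. *SIAM J. Comput.* 39.
- I. Dinur and D. Steurer (2014). Direct product testing. *CCC*.
- D. Foster, N. Golowich and S. Kakade (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*.
- D. Foster, Y. Han, J. Qian and A. Rakhlin (2024). Online estimation via offline estimation: an information-theoretic framework. arXiv:2404.10122.
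- D. Fudenberg and D. Levine (1993). Self-confirming equilibrium. *Econometrica* 61.
- R. Gibson (2013). Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034.
- T. S. Han (1978). Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control* 36.
- A. Harrow and A. Montanaro (2013). Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM* 60.
- S. Hart and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.
- B. Li and L. Huang (2026). When are we near Nash? Certifying solutions in general-sum games. arXiv:2610.29300.
- R. MacQueen and J. Wright (2023). Guarantees for self-play in multiplayer games via polymatrix decomposability. *NeurIPS*.
- S. Minsker (2015). Geometric median and robust estimation in Banach spaces. *Bernoulli* 21.
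- A. Montanari (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- D. Sychrovský, C. Solinas, R. MacQueen, K. Wang, J. Wright, N. Sturtevant and M. Bowling (2025). Approximating Nash equilibria in general-sum games via meta-learning. arXiv:2504.18868.
- M. Zinkevich, M. Johanson, M. Bowling and C. Piccione (2007). Regret minimization in games with incomplete information. *NeurIPS*.

## A Proof of Theorem 1

We first prove two lemmas about a single stage, and then two lemmas about errors summed over stages. Section A.3 combines them. We write $1\wedge x=\min(1,x)$.

### A.1 Pinning and Medians in One Stage

**Lemma 1.** *Let $\Pi$ be any distribution of $X_G=(s_j,a_j)_{j\in G}$. For each $B\subseteq G$, let $R_B(\cdot\mid s_B)$ be a distribution of $a_B$. Let $B$ be a uniform subset of $G$, let $S=G\setminus B$, and put*

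$$\ell=\mathbb E_B\mathbb E_\Pi\,\mathrm{KL}\big(\Pi(a_G\mid s_G)\,\|\,R_B\otimes R_S\big).$$

*Then $V=\bigotimes_{j\in B}\Pi(a_j\mid s_j,X_S)$ satisfies $\mathbb E_B\mathbb E_\Pi D^2(R_B,V)\le4\ell$.*

*Proof.* Let $U=\Pi(a_B\mid s_B,X_S)$. The chain rule, applied to $a_S$ and then $a_B$, gives $\mathbb E\,\mathrm{KL}(U\|R_B)\le\ell$.

Conditionally on $j\in B$, the sets $S$ and $B\setminus\{j\}$ have the same law. Therefore

$$\mathbb E[-\log V(a_B)]=\mathbb E_B\sum_{j\in B}\mathrm H(a_j\mid s_j,X_S)=\mathbb E_B\sum_{j\in B}\mathrm H(a_j\mid s_B,a_{B\setminus\{j\}}).$$

By the chain rule and the fact that conditioning reduces entropy, the last sum is at most $\mathrm H(a_B\mid s_B)$, as in Han (1978). This entropy is at most $\mathbb E_\Pi[-\log R_B(a_B\mid s_B)]$. Subtracting $\mathbb E_B\mathrm H(a_B\mid s_B,X_S)$ yields $\mathbb E\,\mathrm{KL}(U\|V)\le\mathbb E\,\mathrm{KL}(U\|R_B)\le\ell$. Finally,

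$$D^2(R_B,V)\le2\,\mathrm{KL}(U\|R_B)+2\,\mathrm{KL}(U\|V).\qquad\square$$

**Lemma 2.** *Let $R$ be a distribution on a finite product set. Let $(Y_j)_j$ be a finitely supported random tuple of distributions on its factors, with*

$$\Pr\Big[D\Big(R,\bigotimes_jY_j\Big)\le r\Big]\ge\frac9{10}.$$

*For each $j$, let $Y_j'$ be finitely supported, with $\mathrm{law}(Y_j')\ge\frac35\mathrm{law}(Y_j)$. Let $\nu_j$ minimize $\mathbb E\,D(\cdot,Y_j')$ over the support of $Y_j'$. Then $D(R,\bigotimes_j\nu_j)\le40r$.*

*Proof.* Since $D\le\sqrt2$, we may assume $r\le1/2$. Let $A$ be the event in the hypothesis, and fix a value $(v_j)_j$ taken by $(Y_j)_j$ with positive probability on $A$. On $A$ we have $D(\bigotimes v_j,\bigotimes Y_j)\le2r$, so (3) gives

$$\sum_jD^2(v_j,Y_j)\le-2\log(1-2r^2)\le8r^2.$$

The law of $Y_j'$ is a mixture that puts weight $\alpha=\frac35\cdot\frac9{10}$ on $\mathrm{law}(Y_j\mid A)$, and its support contains $v_j$. By minimality and the triangle inequality,

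$$0\ge\mathbb E[D(\nu_j,Y_j')-D(v_j,Y_j')]\ge\alpha\big(D(\nu_j,v_j)-2\,\mathbb E[D(v_j,Y_j)\mid A]\big)-(1-\alpha)D(\nu_j,v_j).$$

Hence $D(\nu_j,v_j)\le13.5\,\mathbb E[D(v_j,Y_j)\mid A]$. Squaring, applying Jensen's inequality and summing over $j$ gives

$$D^2\Big(\bigotimes\nu_j,\bigotimes v_j\Big)\le13.5^2\cdot8r^2\le(39r)^2.$$

The claim follows because $D(R,\bigotimes v_j)\le r$. $\square$

### A.2 Summing Errors over Stages

The $(1-\delta)$-**quantile** of a random variable $\xi\ge0$ is the least $q\ge0$ with $\Pr[\xi>q]\le\delta$. The next lemma lets us pay for an exceptional event once, rather than once per stage.

**Lemma 3.** *Let $(\mathcal F_k)$ be a filtration of a finite probability space, and let $\xi_k\ge0$ be random variables, not necessarily adapted. Let $q_k$ be the conditional $(1-\delta)$-quantile of $\xi_k$ given $\mathcal F_k$. Then*

$$\mathbb E\Big[1\wedge\sum_kq_k\Big]\le\frac2\delta\,\mathbb E\Big[1\wedge\sum_k\xi_k\Big].$$

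*Proof.* Let $A=\{\sum_k\xi_k>1\}$. By Doob's maximal inequality, the martingale $\Pr[A\mid\mathcal F_k]$ ever exceeds $\delta/2$ with probability at most $2\Pr[A]/\delta$. When it is at most $\delta/2$, Markov's inequality gives $q_k\le\frac2\delta\mathbb E[\xi_k1_{A^c}\mid\mathcal F_k]$. The left side is therefore at most $\frac2\delta\big(\Pr[A]+\mathbb E[1_{A^c}\sum_k\xi_k]\big)$, which equals the right side. $\square$

The following is a truncated form of Hellinger subadditivity (compare Foster et al., 2024, Lemma D.2).

**Lemma 4.** *Let $P$ and $P'$ be laws of root-to-leaf paths in a finite tree. Let $D_s$ be the Hellinger distance between their transition laws at node $s$. Then*

$$\mathrm{TV}(P,P')\le3\sqrt\eta,\qquad\text{where }\eta=\mathbb E_P\Big[1\wedge\sum_{s\text{ on the path}}D_s^2\Big].$$

*Proof.* We first show that $\mathrm{TV}(P,P')\le2\sqrt{\eta_0}$, where $\eta_0=\mathbb E_P\sum D_s^2$. Cut the tree at the first nodes where $P'(s)>4P(s)$. By telescoping, the squared Hellinger distance between the two laws on the leaves of the cut tree is

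$$\sum_{s\text{ internal}}\sqrt{P(s)P'(s)}\,D_s^2\le2\eta_0.$$

At a cut node, $P'(s)\le\frac43(P'(s)-P(s))$. So $\mathrm{TV}(P,P')=\sum_z(P'(z)-P(z))_+$ is at most $4/3$ times the total variation distance on the cut tree. This is at most $\frac43\sqrt{2\eta_0}\le2\sqrt{\eta_0}$.

Now let $P''$ use the transitions of $P'$ while the running sum of $D_s^2$, including the current node, is at most 1. Afterwards it uses those of $P$. The first part gives $\mathrm{TV}(P,P'')\le2\sqrt\eta$. The laws $P''$ and $P'$ agree on paths whose sum is at most 1, and the other paths have $P$-probability at most $\eta$. Thus $\sum_z(P(z)-P'(z))_+\le\eta+2\sqrt\eta\le3\sqrt\eta$. $\square$

### A.3 Combining the Lemmas

Fix a scenario $e$ with non-deviating players $K$. Write $P=d_e$ and $Q^{\mathcal P}=d_e^{\mathcal P}$, where $\mathcal P$ is a random partition of $K$. For each team $B$, let

$$R_B(a_B\mid s_B)=\bar x_B(s_B,a_B)/\bar x_B(s_B).$$

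These ratios telescope along a play. Hence $P$ is generated by letting $K$ act according to $R_K$, and $Q^{\mathcal P}$ by letting it act according to $\bigotimes_mR_{B_m}$. With $k$ indexing stages, the chain rule gives

$$\mathbb E_{\mathcal P}\mathbb E_P\sum_k\mathrm{KL}\Big(R_K\,\Big\|\,\bigotimes_mR_{B_m}\Big)\le\epsilon.\tag{5}$$

We also use a change of measure. For nonnegative vectors $U,U'$ and a function $0\le\phi\le1$,

$$\langle U,\phi\rangle\le2\langle U',\phi\rangle+2D^2(U,U'),\tag{6}$$

because $U\le2U'+2(\sqrt U-\sqrt{U'})^2$ pointwise.

**Step 1: the error of one team.** Write $B=B_1$, $S=B_2$ and $G=B\cup S$. Condition on $G,B_3,B_4,B_5$, so that $B$ is a uniform subset of $G$. Put $\eta=\mathbb E_B\mathrm{KL}(P\|Q^{\mathcal P})$. At a public history $h$, define

$$\xi(s_B,X_S)=D^2\Big(R_B(\cdot\mid s_B),\ \bigotimes_{j\in B}\Pi_G^h(a_j\mid s_j,X_S)\Big).$$

Let $\xi_k$ be its value at stage $k$ of a play, evaluated at the actual infostates and actions.

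Let $W=w_e\,y_G\,\bar x_{B_3}\bar x_{B_4}\bar x_{B_5}$, defined on nodes, node-action pairs and terminals. It is the geometric mean over $B$ of the reach probabilities under $Q^{\mathcal P}$. We have $\sum_aW(s,a)=\zeta(s_G)W(s)$, where

$$\zeta(s_G)=\sum_{a_G}\exp\mathbb E_B\log\big[R_B(a_B\mid s_B)R_S(a_S\mid s_S)\big]\le1$$

by the inequality of arithmetic and geometric means. Chance transitions preserve the mass of $W$, and $W=1$ at the root. The total mass lost is therefore

$$\lambda:=1-\sum_zW(z)=\sum_sW(s)\big(1-\zeta(s_G)\big).$$

Using $\log x\ge2(1-x^{-1/2})$, we obtain

$$\eta=\sum_zP(z)\log\frac{P(z)}{W(z)}\ge2-2\sum_z\sqrt{P(z)W(z)}=D^2(P,W)+\lambda.\tag{7}$$

By (2), the marginal on $X_G$ of the weights $W(s,a)$ at $h$ is a multiple of $\Pi_G^h$. The conditional law $\Pi_G^h(a_G\mid s_G)$ is the normalized geometric mean of the laws $R_B\otimes R_S$. So, on the support of $\Pi_G^h$,

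$$\mathbb E_B\,\mathrm{KL}\big(\Pi_G^h(a_G\mid s_G)\,\|\,R_B\otimes R_S\big)=\log\big(1/\zeta(s_G)\big).$$

Lemma 1 and the inequality $\zeta\log(1/\zeta)\le1-\zeta$ now give

$$\mathbb E_B\sum_{s\text{ at }h}\sum_aW(s,a)\,\xi(s_B,X_S)\le4\sum_{s\text{ at }h}W(s)\,\zeta\log\frac1\zeta\le4\sum_{s\text{ at }h}W(s)(1-\zeta).$$

The terminals below $(s,a)$ have total weight at most $W(s,a)$. Summing over $h$ yields $\mathbb E_B\langle W,\sum_k\xi_k\rangle\le4\lambda$. By (6), the triangle inequality for $D$, and (7),

$$\mathbb E_B\mathbb E_{Q^{\mathcal P}}\Big[1\wedge\sum_k\xi_k\Big]\le8\lambda+4D^2(P,W)+4\,\mathbb E_BD^2(P,Q^{\mathcal P})\le12\eta.$$

After we remove the conditioning, the bound becomes $12\epsilon$.

**Step 2: replacing actual play by an anchor.** Fix $\mathcal P$. Let $\mathcal F_k$ be generated by $(h,s_B)$ at stage $k$. By perfect recall, this is a filtration. By (2), the conditional law of the stage-$k$ value of $X_S$ given $\mathcal F_k$, under $Q^{\mathcal P}$, is exactly the anchor law $\Lambda_S^h$.

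Let $q_{k,1}$ be the $0.99$-quantile of $\xi(s_B,X_S^*)$ over $X_S^*\sim\Lambda_S^h$, at the node reached in stage $k$. Lemma 3 and Step 1 give $\mathbb E_{\mathcal P}\mathbb E_{Q^{\mathcal P}}[1\wedge\sum_kq_{k,1}]\le2400\epsilon$. By (6),

$$\mathbb E_{\mathcal P}\mathbb E_P\Big[1\wedge\sum_kq_{k,1}\Big]\le4802\epsilon.\tag{8}$$

Define $q_{k,m}$ in the same way from $(B_m,B_{m+1})$. By symmetry, (8) holds for every $m$.

**Step 3: all five teams.** Let $(Y_j^K)_{j\in K}$ be the candidates obtained by running the experiment of Algorithm 1 on $K$ in place of $\mathcal N$. We evaluate them at the node reached in stage $k$. Put

$$g_k=2\,\mathrm{KL}\Big(R_K\,\Big\|\,\bigotimes_mR_{B_m}\Big)+2\sum_mq_{k,m}.$$

Fix the node and $\mathcal P$. With probability at least $0.95$ over the anchors, all five errors are at most their quantiles. In that case, the triangle inequality and (3) give $D^2(R_K,\bigotimes_jY_j^K)\le g_k$. By (5) and (8),

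$$\mathbb E_{\mathcal P}\mathbb E_P\Big[1\wedge\sum_kg_k\Big]\le2\epsilon+10\cdot4802\epsilon=48022\epsilon.$$

Let $r_k^2$ be the $0.95$-quantile of $g_k$ over $\mathcal P$, with the node fixed. Apply Lemma 3 to the independent pair $(z,\mathcal P)$, with $z\sim P$ and every $\mathcal F_k$ generated by $z$. This gives

$$\mathbb E_P\Big[1\wedge\sum_kr_k^2\Big]\le40\cdot48022\epsilon\le1400^2\epsilon.\tag{9}$$

Moreover, at each node reached under $P$, we have $D(R_K,\bigotimes_jY_j^K)\le r_k$ with probability at least $0.95^2\ge9/10$.

**Step 4: the unknown deviator.** We claim that the candidates $Y_j$ of Algorithm 1 satisfy $\mathrm{law}(Y_j)\ge\frac35\mathrm{law}(Y_j^K)$ for all $j\in K$. This is clear if $K=\mathcal N$.

Suppose $K=\mathcal N\setminus\{i\}$. With probability $3/5$, player $i$ is in neither the team of $j$ nor the next team. This event is independent of the partition of $K$. The candidate of $j$ depends only on those two teams and the anchor of the second. Conditionally on the event, $Y_j$ therefore has the law of $Y_j^K$, which proves the claim.

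By Lemma 2, $D(R_K,\bigotimes_{j\in K}\nu_j(s_j))\le40r_k$ at each node reached under $P$. The deviator and chance act in the same way under $P$ and $d_e(\nu)$, so this also bounds the distance between the transition laws. Lemma 4 and (9) give

$$\mathrm{TV}(d_e,d_e(\nu))\le3\cdot40\cdot1400\sqrt\epsilon\le2\cdot10^5\sqrt\epsilon.$$

The profile $\nu$ does not depend on $e$, so (4) completes the proof. $\square$

## B Proof of Theorem 2

We rescale each player's utilities to lie in $[0,1]$, and put $g=\gamma/\Delta$.

**The first bound.** Fix a deviation $e=(i,\rho)$. Let $p,q,p',r$ be the expectations of $u_i$ under $d_\circ$, $d_\circ(\bar\sigma)$, $d_e$ and $d_e(\bar\sigma)$, respectively. The regret bound gives $p'\le p+g$. Apply data processing to the channel that maps $z$ to a Bernoulli variable with mean $u_i(z)$. This gives $\mathrm{kl}(p\|q)\le\epsilon$ and $\mathrm{kl}(p'\|r)\le\epsilon'$. The gain from deviating against $\bar\sigma$ is thus $r-q\le\Phi(g,\epsilon,\epsilon')$.

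**The second bound.** Pinsker's inequality gives $r-q\le g+\sqrt{\epsilon/2}+\sqrt{\epsilon'/2}$. For the other term, let $v=r-q$ and assume $v>g$. We use the identity $\mathrm{kl}(p\|q)=\mathrm{kl}(1-p\|1-q)$, joint convexity, and then $p'-p\le g<v$:

$$\epsilon+\epsilon'\ge2\,\mathrm{kl}\Big(\tfrac{1+p'-p}2\Big\|\tfrac{1+v}2\Big)\ge2\,\mathrm{kl}\Big(\tfrac{1+g}2\Big\|\tfrac{1+v}2\Big)=\int_g^v\frac{2(t-g)}{1-t^2}\,dt.$$

Since $1-t^2\le1-(t-g)^2$, the integral is at least $-\log(1-(v-g)^2)$. Rearranging gives $v\le g+\sqrt{1-e^{-\epsilon-\epsilon'}}$.

**Optimality.** The feasible set defining $\Phi$ is convex. Its affine hull is cut out by $q=p$ if $\epsilon=0$, and by $r=p'$ if $\epsilon'=0$. Its rational points in $(0,1)^4$ are therefore dense in it. Fix such a point. We may assume $q\le p$, since otherwise replacing $q$ by $p$ only increases $r-q$. Choose $m$ and sets $E,E'\subset\mathbb Z_m$ of densities $q$ and $r$.

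Player 1 publicly chooses Out or In. Only player 1 has nonzero utility.

- After Out, all three players simultaneously choose elements of $\mathbb Z_m$. Player 1 earns 1 if the sum is in $E$.
- After In, only players 2 and 3 choose. Player 1 earns 1 if the sum is in $E'$.

Let $\psi$ list pure profiles in which player 1 plays Out. The triples chosen after Out have mass $p$ spread uniformly over those with sum in $E$, and mass $1-p$ spread uniformly over the rest. The pairs chosen after In are distributed in the same way, using $p'$ and $E'$.

All marginals on $\mathbb Z_m$ are uniform, and the choices after Out are pairwise independent. Hence $\mathbb I=\mathrm{kl}(p\|q)$ and $\mathbb I'=\mathrm{kl}(p'\|r)$. The average regret of player 1 is $\max(q,p')-p\le g$, and $\mathrm{NashGap}(\bar\sigma)\ge r-q$. $\square$

## C Proof of Theorem 3

By Kuhn's theorem, we may use mixed and behavior strategies interchangeably. All functions in the definition of identifiability are affine in each player's mixed strategy, so they are determined by their values on pure profiles. Also $1=\sum_zd_c(z)\prod_jx_j(z)\in\mathcal V$.

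**Deciding identifiability.** Take inner products with respect to a uniform pure profile. The inner product of two of these functions factorizes over the players. Each factor is the probability that a uniform pure strategy takes certain prescribed actions. It is zero if the prescriptions conflict, and otherwise a product of reciprocals of action-set sizes. We can therefore compute the Gram matrix, and test membership in $\mathcal V$ by comparing ranks, in polynomial time.

**Part (a).** Consider the linear functional $f\mapsto\frac1T\sum_tf(\sigma^t)-f(\bar\sigma)$. It vanishes on each $x_j(z)$, and maps $\prod_jx_j(z)$ to $(d_\circ(z)-d_\circ(\bar\sigma)(z))/d_c(z)$. Expanding $\prod_{j\ne i}x_j(z)$ in these functions gives

$$\Big|\bar x_{\mathcal N\setminus\{i\}}(z)-\prod_{j\ne i}\bar x_j(z)\Big|\le\kappa_0\,\mathrm{TV}(d_\circ,d_\circ(\bar\sigma)),$$

where $\kappa_0$ depends only on the tree. Summing over $z$ bounds $\mathrm{TV}(d_e,d_e(\bar\sigma))$ for every deviation $e$. Pinsker's inequality and (4) give the claim.

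**Part (b).** Let $f_0=\prod_{j\ne i}x_j(z_0)\notin\mathcal V$. We construct first the sequence and then the utilities.

For each pure profile $\rho$, let $\hat\rho$ be the profile in which each player independently mixes $\rho_j$ and the uniform strategy with equal weights. These profiles are fully mixed. Their values still determine every multi-affine function. So there are rational numbers $\theta_\rho$ such that $\sum_\rho\theta_\rho f(\hat\rho)$ is zero for all $f\in\mathcal V$, but not for $f_0$. In particular, $\sum_\rho\theta_\rho=0$.

Add a small rational multiple of $\theta$ to the uniform distribution on pure profiles, and let $\psi$ list the profiles $\hat\rho$ with the resulting frequencies. The average of each $f\in\mathcal V$ along $\psi$ equals its value at the uniform profile. Hence $\bar\sigma$ is uniform and $\mathbb I(\psi)=0$. However, the positive vectors

$$a=d_c\prod_{j\ne i}\bar x_j,\qquad b=d_c\,\bar x_{\mathcal N\setminus\{i\}}$$

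differ at $z_0$.

Let $\mathcal X\subset\mathbb R^{\mathcal Z}$ be the polytope of reach vectors of player $i$, and let $F$ be the linear span of $\mathcal X-\mathcal X$. Products of vectors are taken coordinatewise, and $\mu=a\bar x_i=d_\circ$. We have $F\ne\{0\}$, since otherwise $x_i\equiv1$, and $\mathbb I=0$ would give $a=b$. Let $\mathcal C$ be the polyhedral cone generated by $b\mathcal X-\mu$.

We claim that $a\mathcal X-\mu\not\subseteq\mathcal C$. Suppose otherwise. Since $\bar x_i$ is in the relative interior of $\mathcal X$, the cone $\mathcal C$ contains the subspace $aF$. It therefore contains a line, which forces $\mu\in b\mathcal X$. It follows that $aF\subseteq\mathcal C\subseteq bF$, and comparing dimensions gives $aF=bF$. So $a\mathcal X$ and $b\mathcal X$ have the same affine hull.

Take the reach vector $x$ of a pure strategy with $x(z_0)=1$. Then $y=(b/a)x$ lies in the affine hull of $\mathcal X$. Fix pure strategies of the opponents and of chance that are consistent with $z_0$, and let $\mathcal Z_0$ be the set of terminals consistent with them. Every vector in the affine hull of $\mathcal X$ sums to 1 over $\mathcal Z_0$. Thus $x$ vanishes on $\mathcal Z_0\setminus\{z_0\}$, and so does $y$. This gives $b(z_0)/a(z_0)=y(z_0)=1$, a contradiction.

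By the claim and Farkas' lemma, there are $u_i\in\mathbb R^{\mathcal Z}$ and $x'\in\mathcal X$ with

$$\langle u_i,bx-\mu\rangle\le0\ \text{ for all }x\in\mathcal X,\qquad\langle u_i,ax'-\mu\rangle>0.$$

Give all other players zero utility. The first inequality says that the average regret is at most zero. The second says that $\mathrm{NashGap}(\bar\sigma)>0$. $\square$
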